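# Blind Reconstruction of Smooth Nonlinear Mixtures from Spectral Projections: Minimax Rates up to Logarithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study images with $n$ pixels and $n_b$ bands that lie, up to noise of root-mean-square size $\sigma$, on the range of an unknown $\beta$-Hölder map of $p$ abundances. The abundances are arbitrary, and the map need not be injective. Fix $\beta\ge1$ and $m>p$, and let $4m\le n_b\le n$. Among nonadaptive schemes that measure each pixel linearly, with at most $m+1/2$ measurements per pixel on average, the minimax mean squared error is, up to logarithmic factors,**

$$\sigma^a+n^{-a\beta/p}+(n_b/n)^{\min\{1,\,2\beta/p\}},\qquad a=\min\Big\{m-p,\ \frac{2(m-p)}{m-p+p/\beta}\Big\}.$$

**This error is attained by one Gaussian matrix shared by all pixels, together with side measurements of vanishing rate. The decoder runs in polynomial time for fixed $m,p,\beta$. When every pixel has its own independent Gaussian matrix, the minimax error is instead $\sigma^a+(n_b/n)^{\min\{1,a\beta/p\}}$, again up to logarithms. Independent projections can therefore need about $n_b$ times more pixels than shared ones.**

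***Index Terms*—Hyperspectral imaging, blind compressive sensing, nonlinear mixing, random projections, manifold learning, minimax rates.**

## I. Introduction

A spaceborne spectrometer can afford a few inner products per pixel, but it can seldom afford to learn a model of the scene. The SpeCA scheme of Martín and Bioucas-Dias [1] moves the learning to the ground. One random matrix acts on all pixels, and further matrices, which change from pixel to pixel, act on a sample of them. A noiseless image of rank $p$ in general position is then recovered from slightly more than $p$ Gaussian measurements per pixel.

Low rank is a consequence of linear mixing, which fails under multiple scattering and in intimate mixtures [2]. A spectrum may still be a smooth function of $p$ parameters, while the image has full rank and the function is unknown. We ask how accurately such an image can be reconstructed from just over $p$ measurements per pixel, and which measurement strategy is best.

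### A. Proposed Approach and Contributions

We assume only that the mixing map has Hölder smoothness $\beta\ge1$. There is no condition on injectivity, reach or the distribution of the abundances. Put

$$j=m-p,\qquad \gamma=p/\beta,\qquad a=\min\{j,\ 2j/(j+\gamma)\}<2. \tag{1}$$

The following results hold up to powers of $\log n$, for fixed $m>p$ and $\beta$, and for $4m\le n_b\le n$.

1. We find the minimax error over all nonadaptive pixelwise linear designs of rate at most $m+1/2$ (Theorem 1). A design of the SpeCA type attains it at rate $m+1/\log n$, in polynomial time.
2. We find the minimax error for independent Gaussian matrices (Theorem 2). It is attained with exactly $m$ measurements of each pixel, even when $m=p+1$, by a decoder whose running time is exponential in $n_b$.
3. The two errors differ when $\gamma>a$. For noiseless images and small target errors, sharing a matrix reduces the number of pixels required by a factor $n_b$.

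The difference arises because the decoder has two tasks. It must decide which sheet of the data surface a measurement came from, and it must locate that sheet in $\mathbb R^{n_b}$. The first task needs much finer precision, but only in the measured directions. Under a shared matrix, those directions are the same for every pixel.

### B. Related Work

Blind compressed sensing was formulated for sparse signals in [3]. Aghagolzadeh and Radha [4] also combine fixed and varying measurements in that setting. Rates for learning covariances and subspaces from independent projections appear in [5], and completion of data on algebraic varieties is studied in [6].

The closest work on general nonlinear models is that of Tachella, Chen and Davies [7], surveyed in [8]. They show that a low-dimensional signal set is identifiable from the distributions of its projections under sufficiently many operators. Those sensing theorems assume unlimited data. To our knowledge, matching finite-sample bounds for smooth models were not available.

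Recovery on a known manifold, or from a given approximation of it, is treated in [9], [10]. Hölder inverses of generic projections are studied in [11], [12]. For $\beta=1$, our exponent $a/2=1-p/m$ is the box-dimension exponent of [12]. Estimation of a regular manifold from uncompressed samples has rate $n^{-\beta/p}$, up to logarithms [13].

Our proofs use several known ideas: piecewise polynomial nets [14], Yomdin's use of semialgebraic covering bounds [15], recursive greedy search [16], local linear interpolation [17], and the sampling lemma of [18]. The enlargement step below is a discrete form of the Hausdorff-content arguments of geometric measure theory [19].

### C. Paper Organization

Section II gives the model, the method and the theorems. Section III compares the two designs, and Section IV concludes. The proofs are in the appendices.

## II. Problem formulation and proposed solution

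Fix integers $m>p\ge1$ and a real $\beta\ge1$. Let $k=\lceil\beta\rceil-1$, and assume $4m\le n_b\le n$. Let $\mathcal F$ consist of the maps $F:[0,1]^p\to\mathbb R^{n_b}$ whose partial derivatives of orders $0,\dots,k$ have Euclidean norm at most 1, those of order $k$ being $(\beta-k)$-Hölder with constant 1.

For $0\le\sigma\le1$, let $\mathcal X(\sigma)$ consist of the images $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ such that $\|\mathbf x_i\|\le1$ and

$$\frac1n\sum_{i=1}^n\|\mathbf x_i-F(\mathbf s_i)\|^2\le\sigma^2$$

for some $F\in\mathcal F$ and some $\mathbf s_i\in[0,1]^p$.

Constants $c,C>0$, and those in $O(\cdot)$, depend only on $m,p,\beta$. We write $f\lesssim g$ for $f\le C(\log n)^Cg$, and $f\asymp g$ when this holds in both directions. Gaussian matrices have independent $\mathcal N(0,1)$ entries. We set $\lambda=C\sqrt{\log n}$ with $C$ sufficiently large.

### A. The Measurement Strategy

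A *design* is a joint distribution, independent of the image, of matrices $\mathbf A_i\in\mathbb R^{m_i\times n_b}$. Its *rate* is $\mathbb E\sum_i m_i/n$. A decoder receives all pairs $(\mathbf A_i,\mathbf A_i\mathbf x_i)$, and its *risk* is

$$\sup_{\mathbf X\in\mathcal X(\sigma)}\ \frac1n\,\mathbb E\|\widehat{\mathbf X}-\mathbf X\|_F^2 .$$

An *independent design* is one in which, given the sizes $m_i$, the matrices are independent and Gaussian.

The *shared design* uses Gaussian matrices $\mathbf A\in\mathbb R^{m\times n_b}$ and $\mathbf B\in\mathbb R^{r\times n_b}$, where $r=\lceil C\log n\rceil$. It also uses a uniformly random orthonormal basis $\mathbf u_1,\dots,\mathbf u_{n_b}$. These three objects are independent.

Every pixel is measured by $\mathbf A$. Each pixel independently becomes an *anchor* with probability $1/((r+1)\log n)$. An anchor receives a uniformly random type $l\in\{1,\dots,n_b\}$ and is also measured by $\mathbf B$ and $\mathbf u_l^T$. The rate is $m+1/\log n$. This is the architecture of [1], except that the side matrices come from a common pool.

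### B. The Reconstruction Algorithm

Our basic tool, the *patch decoder*, works in any dimension $D$. It learns from training pairs $(\mathbf G_i,\mathbf G_i\mathbf z_i)$ with $\mathbf G_i\in\mathbb R^{m\times D}$. It then estimates $\mathbf z$ from a new pair $(\mathbf G,\mathbf G\mathbf z)$.

Let $J=\lceil\log_2n\rceil$ and $\varepsilon_\ell=2^{-\beta\ell}$. Dyadic subcubes of $[0,1]^p$ of side $2^{-\ell}$ have *level* $\ell$, and there are $\varepsilon_\ell^{-\gamma}$ of them. Let $\Gamma$ be the set of midpoints of the cubes of level $\lceil\beta J\rceil+k$, so that $|\Gamma|=n^{O(1)}$.

Consider the polynomial maps $[0,1]^p\to\mathbb R^D$ of degree at most $k$ and supremum norm at most a large constant $C_0$. Fix a 1-net of this set with $e^{O(D)}$ elements, called *labels*. A *tree of depth* $\ell$ assigns a label to every cube of level at most $\ell$. It defines the function

$$H(\mathbf s)=\sum_{u=0}^{\ell}\varepsilon_uL_u(\mathbf s),$$

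where $L_u$ is the label of the level-$u$ cube containing $\mathbf s$, evaluated in that cube's rescaled coordinates. Note that $\|H\|\le2C_0$.

For each $\ell=0,\dots,J$, with $\varepsilon=\varepsilon_\ell$, the patch decoder performs three steps. All ties and choices follow fixed rules.

**i) Fit.** A tree *explains* a pair $(\mathbf G,\mathbf y)$ if $\|\mathbf GH(\mathbf s)-\mathbf y\|\le\lambda\varepsilon$ for some $\mathbf s\in\Gamma$. A *forest* is a list of $\lceil(J+1)(1+\log n)\rceil$ trees of depth $\ell$, and it explains whatever one of its trees explains. Using Lemma 2, find a forest that explains at least as many training pairs as any single tree. Let $S$ be a maximal $\varepsilon$-separated subset of its values on $\Gamma$.

**ii) Enlarge.** Let $\Lambda=CJ\lambda^m$ with $C$ large. Consider the radii $\rho=\varepsilon,2\varepsilon,4\varepsilon,\dots$, up to the first that exceeds $2C_0+1$. Call a point of $S$ *$\rho$-heavy* if at least $(\rho/\varepsilon)^m/\Lambda$ points of $S$ lie within $2\rho$ of it. Keep a maximal set of $\rho$-heavy points at mutual distances greater than $4\rho$. These are the *centers of radius* $\rho$.

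**iii) Test.** Given a new pair $(\mathbf G,\mathbf y)$, *accept* a center $\mathbf w$ of radius $\rho$ if $\|\mathbf G\mathbf w-\mathbf y\|\le5\lambda\rho$.

The output is an accepted center from the smallest scale $\varepsilon$ that has one, projected onto the unit ball. If no center is accepted, the output is zero.

Step ii) is needed because a crumpled surface can explain the projections of a pixel without passing close to it. Such a pixel lies near a heavy point, and heavy points are too few to cause many false acceptances.

Algorithm 1 applies the patch decoder in dimension $m+1$ to estimate $\mathbf B\mathbf X$. It then lifts this estimate to all bands. Let $q=\binom{p+k}{k}$. A *short combination* is a linear combination of at most $q$ pixels with coefficients in $[-1,1]\cap n^{-1}\mathbb Z$.

**Algorithm 1:** Reconstruction under the shared design

1. For each row $\mathbf b^T$ of $\mathbf B$:
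   - Draw a Gaussian $\mathbf R\in\mathbb R^{(m+1)\times(m+1)}$. Factor it as $\mathbf R=\mathbf L\mathbf O^T$, with $\mathbf L$ lower triangular and $\mathbf O$ orthogonal. Let $\mathbf R_1$ be its first $m$ rows.
   - Put $\mathbf W=\mathbf O\begin{bmatrix}\mathbf A\\ \mathbf b^T\end{bmatrix}$ and $\mathbf z_i=\mathbf W\mathbf x_i/\lambda$. The $\mathbf z_i$ of the anchors are known. Train the patch decoder on fresh Gaussian projections of them.
   - Since $\mathbf L$ is triangular, $\mathbf R_1\mathbf z_i$ is computable from $\mathbf A\mathbf x_i$ for every pixel. Decode it to $\widehat{\mathbf z}_i$, and estimate $\mathbf b^T\mathbf x_i$ by the last entry of $\lambda\mathbf O^T\widehat{\mathbf z}_i$.
2. Collect these values into an estimate $\widehat{\mathbf y}_i$ of $\mathbf B\mathbf x_i$.
3. For each $i$ and $l$, find the short combination $\mathbf v_{il}$ of anchors of type $l$ that minimizes $\|\widehat{\mathbf y}_i-\mathbf B\mathbf v_{il}\|$.
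4. Let $\widehat{\mathbf x}_i$ be the projection of $\sum_l(\mathbf u_l^T\mathbf v_{il})\mathbf u_l$ onto the unit ball.

**Theorem 1.** *Let $m>p\ge1$, $\beta\ge1$, $4m\le n_b\le n$ and $0\le\sigma\le1$, with $a,\gamma$ as in (1). The infimum of the risk over all designs of rate at most $m+1/2$ and all decoders is*

$$\asymp\ \sigma^a+n^{-a/\gamma}+(n_b/n)^{\min\{1,\,2/\gamma\}}. \tag{2}$$

*The shared design with Algorithm 1 attains this order in $n^{O(1)}$ arithmetic operations.*

**Theorem 2.** *Under the same assumptions, the infimum of the risk over independent designs of rate at most $m+1/2$ and all decoders is*

$$\asymp\ \sigma^a+(n_b/n)^{\min\{1,\,a/\gamma\}}. \tag{3}$$

*This order is attained with $m_i=m$ for every pixel, in $n^{O(n_b)}$ arithmetic operations.*

*Proof.* See Appendices A and B for the upper bounds, and Appendix C for the lower bounds. □

### C. A note on the measurement rate and complexity

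The condition $m>p$ cannot be dropped. Case (b) of Appendix C applies with $j=0$ and shows that designs of rate at most $p+1/2$ have risk at least $c/\log n$.

Both decoders use $p$ and $\beta$, and neither uses $\sigma$. The encoder is as light as that of [1]. The exponent in the running time of Algorithm 1 is large, and we make no claim of practical speed.

## III. Results

We now draw some consequences of the theorems, under the same assumptions and ignoring logarithms.

The three terms of (2) have different causes. The first is the effect of noise, and it remains when $F$ is known. The second is the cost of telling sheets apart, and it does not involve $n_b$. The third is the cost of learning the surface in all bands, and its exponent does not involve $m$.

For $\sigma=0$, the number of pixels needed to reach risk $\delta$ is

$$\delta^{-\gamma/a}+n_b\,\delta^{-\max\{1,\gamma/2\}}\quad\text{(shared)},\qquad n_b\,\delta^{-\max\{1,\gamma/a\}}\quad\text{(independent)}.$$

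These agree when $\gamma\le a$. When $\gamma>a$, their ratio is of order $n_b$ once $\delta$ falls below a fixed negative power of $n_b$.

TABLE I. MINIMAX RISK FOR $p=4$, $\beta=2$, $\sigma=0$, UP TO LOGARITHMS.

| $m$ | Shared design | Independent designs |
|---|---|---|
| 5 | $n^{-1/3}+n_b/n$ | $(n_b/n)^{1/3}$ |
| 6 | $n^{-1/2}+n_b/n$ | $(n_b/n)^{1/2}$ |
| 8 | $n^{-2/3}+n_b/n$ | $(n_b/n)^{2/3}$ |

In the first row of Table I, risk $n_b^{-1/2}$ takes $n_b^{3/2}$ pixels with the shared design and $n_b^{5/2}$ pixels with an independent one.

## IV. Conclusions and Future Research Lines

For smooth nonlinear mixtures, a shared matrix with sparse side measurements is minimax optimal, up to logarithms, among nonadaptive pixelwise linear designs. Independent Gaussian projections can be polynomially worse. We have not determined the logarithmic factors or the dependence of the constants on $m,p,\beta$. Binary matrices, adaptive designs and an efficient decoder for Theorem 2 also remain open.

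## Appendix A: Analysis of the Patch Decoder

Call points $\mathbf z_1,\dots,\mathbf z_n$ in the unit ball of $\mathbb R^D$ *$\tau$-regular* if there are $F:\Gamma\to\mathbb R^D$ and $\mathbf s_i\in\Gamma$ with the following properties:

- $\|F\|\le1$ and $n^{-1}\sum_i\|\mathbf z_i-F(\mathbf s_i)\|^2\le\tau^2$.
- Each cube $Q$ of level $\ell\le J$ has a polynomial $P_Q$ of degree at most $k$ with $\|F-P_Q\|\le C_1\varepsilon_\ell$ on $\Gamma\cap Q$.

Here $C_1$ is the constant in Taylor's theorem for $\mathcal F$, which does not depend on $n_b$. Rounding the abundances to $\Gamma$ shows that every image in $\mathcal X(\sigma)$ is $\tau$-regular with

$$\tau=\sigma+Cn^{-\beta}. \tag{4}$$

**Proposition 1.** *Let the $\mathbf z_i$ be $\tau$-regular. Select each independently with probability $\theta$, and train the patch decoder on independent Gaussian projections of the selected points. For a fresh Gaussian $\mathbf G$, let $\widehat{\mathbf z}_i$ be decoded from $(\mathbf G,\mathbf G\mathbf z_i)$. Then*

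$$\frac1n\sum_i\mathbb E\|\widehat{\mathbf z}_i-\mathbf z_i\|^2\lesssim\tau^a+\Big(\frac D{\theta n}\Big)^{\min\{1,a/\gamma\}}.$$

*Training and decoding take $n^{O(D)}$ operations.*

For a Gaussian matrix with $m$ or $m+1$ rows and a fixed $\mathbf v\ne0$, we use the standard bounds

$$\mathbb P(\|\mathbf G\mathbf v\|>t\|\mathbf v\|)\le Ce^{-t^2/4},\qquad \mathbb P(\|\mathbf G\mathbf v\|\le t)\le(t/\|\mathbf v\|)^m. \tag{5}$$

Since $\min\{1,x\}\le x^\alpha$ for $0<\alpha\le1$, we also have, for $\varepsilon\le1$, $w>0$ and $0<b\le2$,

$$\varepsilon^b\min\{1,\ \tau^2\varepsilon^{-2}+w\varepsilon^{-\gamma}\}\le\tau^b+w^{\min\{1,b/\gamma\}}. \tag{6}$$

**Lemma 1.** *Let $\ell\le J$ and $\varepsilon=\varepsilon_\ell$.*

*(a) For $F$ as above, some tree $H^*$ of depth $\ell$ satisfies $\|F-H^*\|\le(C_1+1)\varepsilon$ on $\Gamma$.*

*(b) For every forest, every $\mathbf z$ and $\varepsilon\le t\le C$, the set $S$ of step i) satisfies*

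$$|S\cap B(\mathbf z,t)|\lesssim t^{-\gamma}(t/\varepsilon)^p. \tag{7}$$

*Proof.* (a) We use induction on $\ell$, starting from the zero function at depth $-1$. Let $H'$ be the tree for depth $\ell-1$, and let $Q$ have level $\ell$. The polynomial $(P_Q-H')/\varepsilon$ is bounded by $C_1+2^\beta(C_1+1)$ on $\Gamma\cap Q$. This set is a regular grid with at least $k+1$ points per axis. Lagrange interpolation therefore bounds the polynomial on $Q$ by a constant, which we take as $C_0$. Give $Q$ the nearest label.

(b) We use the following covering bound [15, Ch. 5]. A semialgebraic set of dimension at most $p$ and diameter at most $t$ can be covered by $C(t/\delta)^p$ sets of diameter $\delta\le t$. The constant depends only on the ambient dimension and on the number and degrees of the defining polynomials.

It suffices to treat one tree. Choose $u\le\ell$ with $\varepsilon_u$ within a constant factor of $t$. Fix a cube of level $u$, with rescaled coordinate $\mathbf v\in[0,1]^p$. On it write $H=P+R$, where the polynomial $P$ collects the levels up to $u$. Then $\|R\|\le Ct$. Since $\beta\ge1$, the Lipschitz constant of $R$ in $\mathbf v$, on each cube of level $\ell$, is at most

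$$C\sum_{u<u'\le\ell}\varepsilon_{u'}2^{u'-u}\le CJt .$$

Apply the covering bound to

$$\{(P(\mathbf v),t\mathbf v):\ \mathbf v\in[0,1]^p,\ \|P(\mathbf v)-\mathbf z\|\le Ct\}.$$

This set lies in a subspace of dimension at most $q+p$, whatever $D$ is. It splits into $C(Jt/\varepsilon)^p$ pieces of diameter $c\varepsilon/J$.

On one piece, $\mathbf v$ varies by at most $c\varepsilon/(Jt)<2^{u-\ell}$, so it meets at most $2^p$ cubes of level $\ell$. Within each of these, $H$ varies on the piece by less than $\varepsilon$. Each piece thus contributes at most $2^p$ points to $S$. Summing over the $O(t^{-\gamma})$ cubes of level $u$ gives (7). □

**Lemma 2.** *The forest of step i) can be found in $n^{O(D)}$ operations.*

*Proof.* Define a recursive search whose input is a cube, the labels of its ancestors and a set of training pairs. It tries every label for the cube. For each label it calls itself on the children in turn, passing only the pairs that are still unexplained. It returns the best outcome. The cost is $(2^pe^{O(D)})^{\ell+1}n^{O(1)}=n^{O(D)}$.

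We claim that at height $h$ above the leaves, the search explains at least $1/(h+1)$ of the optimal number of pairs. This is clear for $h=0$. For $h\ge1$, consider the trial with the optimal label, and let $E$ be the set it explains. Partition the set $O$ explained by the optimum into sets $O_c$, each explained within one child $c$. By induction, the call on $c$ gains at least $|O_c\setminus E|/h$. Hence $h|E|\ge|O|-|E|$, which proves the claim.

Now run the search repeatedly on the unexplained pairs. Suppose that the best single tree misses $b$ pairs and that $U$ pairs currently remain. The next run explains at least $(U-b)/(J+1)$ of them. After the stated number of runs, $U-b<1$. □

The other steps of the patch decoder handle only $n^{O(1)}$ points, so Lemma 2 gives the running time in Proposition 1.

Say that a forest *covers* $\mathbf z$ if $\mathbf z$ is within $5\rho$ of one of its centers of radius $\rho$, for some $\rho$.

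**Lemma 3.** *Fix a forest at scale $\varepsilon$ and a point $\mathbf z$ in the unit ball. Let $\mathbf G\in\mathbb R^{m\times D}$ be Gaussian.*

*(a) If $\mathbf z$ is not covered, the forest explains $(\mathbf G,\mathbf G\mathbf z)$ with probability at most $1/2$.*

*(b) We have $\mathbb E\max\|\mathbf w-\mathbf z\|^2\lesssim\varepsilon^a$, where the maximum is over the centers accepted for $(\mathbf G,\mathbf G\mathbf z)$ and is zero if there are none.*

*Proof.* (a) For each radius $\rho$, the ball $B(\mathbf z,\rho)$ contains fewer than $(\rho/\varepsilon)^m/\Lambda$ points of $S$. Otherwise any of these points would be $\rho$-heavy, and hence within $4\rho$ of a center, so $\mathbf z$ would be covered. In particular, $B(\mathbf z,\varepsilon)$ contains no point of $S$.

Each of the $n^{O(1)}$ values of the forest is within $\varepsilon$ of a point of $S$. By (5), with probability at least $3/4$, $\mathbf G$ maps all these differences to vectors of norm at most $\lambda\varepsilon$. On that event, an explanation requires $\|\mathbf G(\mathbf w-\mathbf z)\|\le2\lambda\varepsilon$ for some $\mathbf w\in S$. Summing over the shells $\rho/2<\|\mathbf w-\mathbf z\|\le\rho$, this has probability at most

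$$\sum_\rho\frac{(\rho/\varepsilon)^m}{\Lambda}\Big(\frac{4\lambda\varepsilon}{\rho}\Big)^m\le\frac14 .$$

(b) If a center of radius $\rho$ exists, (7) gives $(\rho/\varepsilon)^m\lesssim\rho^{-\gamma}(\rho/\varepsilon)^p$. Hence $\rho\lesssim t_0:=\varepsilon^{j/(j+\gamma)}$. Let $t_1$ be the largest of $t_0$ and the radii of the centers, so that $t_1\lesssim t_0$.

Balls of radius $2\rho$ around distinct centers of radius $\rho$ are disjoint. For $t_1\le t\le C$, the number of such centers in $B(\mathbf z,t)$ is therefore at most

$$\Lambda(\varepsilon/\rho)^m\,|S\cap B(\mathbf z,3t)|\lesssim(\varepsilon/\rho)^m\,t^{-\gamma}(t/\varepsilon)^p .$$

Each one at distance greater than $t/2$ is accepted with probability at most $(10\lambda\rho/t)^m$. Summing over $\rho$, some center at distance in $(t/2,t]$ is accepted with probability $\lesssim\varepsilon^jt^{-j-\gamma}$. Summing over $t=2t_1,4t_1,\dots$, up to a constant, gives

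$$\mathbb E\max\|\mathbf w-\mathbf z\|^2\lesssim t_0^2+\sum_t\varepsilon^jt^{2-j-\gamma}\lesssim t_0^2+\varepsilon^j\lesssim\varepsilon^a.\qquad\square$$

*Proof of Proposition 1.* Fix a level $\ell$ and put $\varepsilon=\varepsilon_\ell$. The number $N_f$ of forests satisfies $\log N_f\lesssim D\varepsilon^{-\gamma}$.

For a fixed forest, the set $\Omega$ of indices of uncovered points is deterministic. By Lemma 3(a), each member of $\Omega$ is selected and unexplained with probability at least $\theta/2$, independently of the others. By Chernoff's bound, fewer than $\theta|\Omega|/4$ training pairs are unexplained with probability at most $e^{-\theta|\Omega|/16}$. With probability at least $1-1/n$, every forest therefore satisfies

$$\theta|\Omega|\le4\,\#\{\text{unexplained training pairs}\}+16\log(nN_f).$$

The chosen forest misses no more pairs than the tree $H^*$ of Lemma 1(a). All but $n\tau^2/\varepsilon^2$ of the points are within $C\varepsilon$ of $H^*(\mathbf s_i)$. By (5), $H^*$ misses at most $\theta(n\tau^2/\varepsilon^2+1)$ pairs in expectation. The expected fraction $\alpha_\ell$ of uncovered points thus obeys

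$$\alpha_\ell\lesssim\min\Big\{1,\ \tau^2\varepsilon^{-2}+\frac D{\theta n}\varepsilon^{-\gamma}\Big\}.$$

Now condition on the training. If a point is covered at level $\ell$, a covering center is accepted with probability at least $1-1/n$. The output then comes from a level at least $\ell$. By Lemma 3(b), the expected squared error of this point is $\lesssim\varepsilon_\ell^a+1/n$.

Apply this at the finest level that covers the point. If that level is $\ell<J$, the point is uncovered at level $\ell+1$. If there is no such level, the point is uncovered at level 0 and its squared error is at most 4. The mean error is consequently

$$\lesssim\varepsilon_J^a+\frac1n+\sum_{\ell=0}^J\varepsilon_\ell^a\alpha_\ell .$$

Since $\varepsilon_J^a\le n^{-a/\gamma}$, inequality (6) completes the proof. □

## Appendix B: Proof of the Upper Bounds

Let $\tau$ be given by (4). Then $\tau^2\lesssim\tau^a\lesssim\sigma^a+n^{-a/\gamma}$.

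*Theorem 2.* Split the pixels into two groups by fair coins. Decode each group with the patch decoder trained on the other. Given the split, the matrix of a decoded pixel is independent of that training. Proposition 1 with $D=n_b$ and $\theta=1/2$ gives (3).

*Theorem 1.* Let $\theta\asymp1$ be the anchor probability. The proof has three parts.

*1) Estimating $\mathbf B\mathbf X$.* For each fixed $\mathbf R$, the matrix $\mathbf W$ is Gaussian. Hence $\mathbf W$ is independent of $\mathbf R$.

Regularity involves the norms of only $n^{O(1)}$ vectors. By (5), the points $\mathbf W\mathbf x_i/\lambda$ are $\tau$-regular with probability at least $1-n^{-2}$. Given such a $\mathbf W$, Proposition 1 applies with $D=m+1$ and fresh matrix $\mathbf R_1$. By the Cauchy–Schwarz inequality, the exceptional event contributes $\lesssim1/n$. Averaging over the rows of $\mathbf B$, the errors $e_i=\|\widehat{\mathbf y}_i-\mathbf B\mathbf x_i\|/\sqrt r$ satisfy

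$$\frac1n\sum_i\mathbb Ee_i^2\lesssim\sigma^a+n^{-\min\{1,a/\gamma\}}. \tag{8}$$

*2) Approximating by anchors.* Let $\delta_{il}\le1$ be the distance from $\mathbf x_i$ to the short combinations of anchors of type $l$. Fix $l$ and a cube $Q$ of level $\ell$. Consider the indices with $\mathbf s_i\in Q$ and $\|\mathbf x_i-F(\mathbf s_i)\|\le\varepsilon_\ell$. Let $I$ be the set of anchors of type $l$ among them. Each index belongs to $I$ independently with probability $\theta'=\theta/n_b$.

Let $\phi_i\in\mathbb R^q$ list the monomials of $\mathbf s_i$ of degree at most $k$. For every index set $V$, fix a subset $\mathcal B(V)$ whose vectors form a maximum-volume basis of $\operatorname{span}\{\phi_i:i\in V\}$. By Cramer's rule, each $\phi_i$ with $i\in V$ has coefficients in $[-1,1]$ in this basis.

Suppose that $i\notin\mathcal B(I\cup\{i\})$, so that this basis consists of anchors. Since $P_Q(\mathbf s_i)$ is linear in $\phi_i$, the same coefficients, after rounding, give $\delta_{il}\le C\varepsilon_\ell+q/n$. The event $i\in\mathcal B(I\cup\{i\})$ is independent of whether $i\in I$. Therefore

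$$\sum_i\mathbb P\big(i\in\mathcal B(I\cup\{i\})\big)=\frac{\mathbb E|\mathcal B(I)|}{\theta'}\le\frac q{\theta'} .$$

Sum over the cubes and add the pixels whose noise exceeds $\varepsilon_\ell$. The expected fraction of pixels with $\delta_{il}>C\varepsilon_\ell+q/n$ is at most $\tau^2\varepsilon_\ell^{-2}+q\varepsilon_\ell^{-\gamma}/(\theta'n)$. Summing over the levels and using (6) with $b=2$ gives

$$\frac1n\sum_i\mathbb E\delta_{il}^2\lesssim\tau^2+(n_b/n)^{\min\{1,2/\gamma\}}. \tag{9}$$

*3) Lifting.* The differences between a pixel and a short combination of arbitrary pixels form a deterministic set of $n^{O(1)}$ vectors. By Gaussian and spherical concentration, with probability at least $1-1/n$, every such vector $\mathbf v$ satisfies

$$\tfrac12\|\mathbf v\|\le\frac{\|\mathbf B\mathbf v\|}{\sqrt r}\le2\|\mathbf v\|,\qquad \max_l|\mathbf u_l^T\mathbf v|\le\frac{\lambda\|\mathbf v\|}{\sqrt{n_b}} .$$

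On this event, the minimality of $\mathbf v_{il}$ gives $\|\mathbf x_i-\mathbf v_{il}\|\le4(\delta_{il}+e_i)$. Hence

$$\|\widehat{\mathbf x}_i-\mathbf x_i\|^2\le\frac{16\lambda^2}{n_b}\sum_l(\delta_{il}+e_i)^2 .$$

Off this event, the squared error is at most 4. Combining (8) and (9) proves the upper bound in (2).

Step 1 of the algorithm runs in the fixed dimension $m+1$, and step 3 searches $n^{O(1)}$ combinations. The running time is therefore $n^{O(1)}$. □

## Appendix C: Proof of the Lower Bounds

*Reductions.* Write $d=n_b$. By Markov's inequality, $\sum_im_i\le(m+3/4)n$ with probability at least $c$. Condition on sizes with this property. At least $n/(4(m+1))$ pixels are then *light*, meaning that $m_i\le m$. It suffices to bound the Bayes error of each light pixel under a prior that is independent of the design.

Our priors use $O(n)$ independent vectors with law $\mathcal N(0,\mathbf I/d)$. These are the amplitudes of smooth bumps, arranged in at most two families with disjoint supports within each family. A bump of width $w$ is scaled by $w^\beta$. If all the vectors have norm at most $\lambda$, then multiplying the image by $c/\lambda$ places it in $\mathcal X(\sigma)$.

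This event fails with probability at most $n^{-C}$, with $C$ as large as we wish. Estimates may be confined to the unit ball, so by the Cauchy–Schwarz inequality the failure event contributes negligibly compared with $1/(n\lambda^2)$. Both (2) and (3) are at least $1/n$. We may therefore use the unscaled Gaussian priors, at the cost of a factor $C\log n$.

Let $\chi$ be a smooth function supported in $(0,1)^p$ and equal to 1 on $[1/4,3/4]^p$. Cut $[0,1]^p$ into $K=N^p$ equal cubes, called *sheets*, indexed by $\kappa$. Let $\mathbf v$ be the rescaled coordinate on a sheet, and put $t=N^{-\beta}$.

*1) The terms $d/n$ and $(d/n)^{2/\gamma}$.* Take $N=1$ or $N=\lfloor(n/d)^{1/p}\rfloor$. On sheet $\kappa$, let $F=t\chi(\mathbf v)\mathbf c_\kappa$ with $\mathbf c_\kappa\sim\mathcal N(0,\mathbf I/d)$. Place the pixels independently. Each sheet midpoint has probability $w=d/(4(m+1)n)$, and the remaining probability goes to a corner, where $F=0$. Reveal the placements to the decoder.

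Given that a light pixel is on sheet $\kappa$, the expected number of measurements of $\mathbf c_\kappa$ is at most $m+w(m+1)n\le d/2$. Its Bayes error is then at least $t^2/2$. Unconditionally, the error is at least $Kwt^2/2$. The two choices of $N$ give $cd/n$ and $c(d/n)^{2/\gamma}$.

*2) The terms with exponent $a$.* Cut the middle cube $[1/4,3/4]^p$ of each sheet into cells $Q$ of side $h=1/(2N')$, and put $\eta=h^\beta\le h$. Let $\chi_Q$ be $\chi$ rescaled to $Q$. It equals 1 on the concentric *plateau* of side $h/2$. On sheet $\kappa$, define

$$F=t\Big[\chi(\mathbf v)(\mathbf c_\kappa+\mathbf M\mathbf v)+\eta\sum_Q\chi_Q(\mathbf v)\boldsymbol\xi_Q\Big].$$

The $\mathbf c_\kappa$, the $p$ columns of $\mathbf M$ and the $\boldsymbol\xi_Q$ of all cells of all sheets are independent $\mathcal N(0,\mathbf I/d)$ vectors. The abundances are independent and uniform on the union of the plateaus.

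Given $\varepsilon\in[n^{-1/\gamma},1]$ and $t_0\in\{1,\varepsilon^{j/(j+\gamma)}\}$, choose

$$N=\lceil4t_0^{-1/\beta}\rceil,\qquad N'=\lceil C_2(t_0/\varepsilon)^{1/\beta}\rceil,$$

with $C_2$ large. Then $K\ge4$ and $t\eta\le\varepsilon$, and there are at least $C_2\varepsilon^{-\gamma}$ cells. Up to constant factors, $t$ equals $t_0$ and $K\eta^j$ equals $\varepsilon^jt_0^{-j-\gamma}\le1$.

We show that a light pixel has Bayes error at least

$$c\,t^2K\eta^j \tag{10}$$

in each of three cases:

- (a) The design is arbitrary and $\varepsilon=\sigma\ge n^{-1/\gamma}$. Here we delete the $\boldsymbol\xi_Q$ from $F$ and add independent noise $t\eta\boldsymbol\xi_i$, with $\boldsymbol\xi_i\sim\mathcal N(0,\mathbf I/d)$, to each pixel.
- (b) The design is arbitrary and $\varepsilon=n^{-1/\gamma}$.
- (c) The design is independent and $\varepsilon=(d/n)^{1/\gamma}$.

For the better choice of $t_0$, (10) is at least $c\varepsilon^a$. Values $\sigma<n^{-1/\gamma}$ are covered by case (b). Together with part 1), this proves both lower bounds.

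*Side information.* Fix a light pixel. Complete its matrix to rank $m$ with Gaussian rows. Then replace it by a matrix $\mathbf A$ with the same row space and $\mathbf A\mathbf A^T=d\mathbf I$.

Reveal the design, $\mathbf M$ and all $\mathbf c_\kappa$. For every other pixel $i$, also reveal its abundance and $\mathbf A_i\boldsymbol\xi$, where $\boldsymbol\xi$ is its cell vector or noise vector. This determines all the other measurements. The remaining observation, divided by $t$, is

$$\mathbf y=\mathbf A\mathbf c_\kappa+\mathbf A\mathbf M\mathbf v+\eta\mathbf A\boldsymbol\xi .$$

*Most cells stay uncertain.* Call a cell *good* if, given the side information, the corresponding $\mathbf A\boldsymbol\xi$ has density at least $c$ on the unit ball of $\mathbb R^m$. We claim that each cell is good with probability at least $0.9$.

In case (a), the conditional law is $\mathcal N(0,\mathbf I)$. In case (b), the same holds when no other pixel falls in the cell, which has probability at least $1-1/C_2$.

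In case (c), the other pixels take at most $d/2$ measurements in the cell with probability at least $0.99$. Let $\boldsymbol\Pi$ project onto the directions they leave unmeasured, so that its rank is $d'\ge d/2\ge2m$. The conditional covariance is $\mathbf A\boldsymbol\Pi\mathbf A^T/d\preceq\mathbf I$. Its least eigenvalue is at least $s_{\min}(\mathbf G\boldsymbol\Pi)^2/\|\mathbf G\|^2$, where $\mathbf G$ is the pixel's completed Gaussian matrix. This matrix is independent of $\boldsymbol\Pi$, and

$$\mathbb E\|(\mathbf G\boldsymbol\Pi)^\dagger\|_F^2=\frac m{d'-m-1}\le\frac Cd,\qquad \mathbb E\|\mathbf G\|_F^2=md .$$

By Markov's inequality, the least eigenvalue is at least $c$ with probability at least $0.98$. The conditional mean has expected squared norm at most $m$, so it is bounded by $C$ with probability at least $0.99$. The claim follows.

Call a sheet good if at least half of its cells are good. Two applications of Markov's inequality show that at least $K/2$ sheets are good with probability at least $0.6$. The matrix $\mathbf A\mathbf M$ is Gaussian and independent of this event. With probability at least $c$, its singular values lie in $[1,2]$. Assume that both events hold.

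*Good sheets overlap.* Let $f_\kappa$ be the density of $\mathbf y$ given $\kappa$ and the side information. For a good sheet, let $E_\kappa$ be the set of points $\mathbf A\mathbf M\mathbf v_0+\mathbf w$ such that:

- $\mathbf v_0$ lies in the concentric cube of side $h/4$ of a good cell;
- $\mathbf w$ is orthogonal to the range of $\mathbf A\mathbf M$, and $\|\mathbf w\|\le\eta/2$.

This set lies in a ball of radius $C$ about the origin and has volume at least $c\eta^j$. Every $\mathbf v$ within $\eta/8$ of $\mathbf v_0$ lies on the same plateau, and $\mathbf A\mathbf M\mathbf v$ is within $\eta$ of $\mathbf A\mathbf M\mathbf v_0+\mathbf w$. Hence

$$f_\kappa\ge c\eta^{p-m}=c\eta^{-j}\quad\text{on }\mathbf A\mathbf c_\kappa+E_\kappa .$$

The shifts $\mathbf A\mathbf c_\kappa$ are independent standard Gaussian vectors, and they are independent of the sets $E_\kappa$. A fixed point of the unit ball thus belongs to each shifted set independently, with probability at least $c\eta^j$. There are at least $K/2\ge2$ such sets, and $K\eta^j\le C$. The point therefore belongs to at least two of them with probability at least $c(K\eta^j)^2$.

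Draw a second copy $\mathbf x'$ of the pixel from the posterior, and let $\kappa'$ be its sheet. Then

$$\mathbb P(\kappa\ne\kappa')\ge\frac1K\,\mathbb E\int\Big(\sum_\kappa f_\kappa-\max_\kappa f_\kappa\Big)d\mathbf y\ge\frac{c\,\eta^{-j}}K(K\eta^j)^2=cK\eta^j .$$

*Confusion causes error.* Given the design, the components of the $\mathbf c_\kappa$ in $\ker\mathbf A$ are centered and independent of all the other variables above. In particular, they do not affect the posterior of the sheet, the abundance or $\boldsymbol\xi$. Averaging over these components, the Bayes error is

$$\tfrac12\mathbb E\|\mathbf x-\mathbf x'\|^2\ge t^2(1-m/d)\,\mathbb P(\kappa\ne\kappa').$$

This proves (10). □
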